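# Layer placement in long-horizon neural ODEs: an exponential gap between adapted and uniform grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many layers can be saved by adapting the time grid of an $H^1$-regularized neural ODE. For binary classification with the hyperbolic tangent and a long horizon $T$, we derive an explicit asymptotic formula for the optimal training objective on near-optimal grids. The data enter through a single odd integer $q\ge3$. To come within a factor $1+\varepsilon$ of the continuous optimum, the best grid needs $(\kappa_\varepsilon+o(1))\log T$ layers, with an explicit constant $\kappa_\varepsilon$. For $\varepsilon<1/6$, a uniform grid needs $T^{1-\frac{q}{q-2}(\sqrt{1+\varepsilon}-1)+o(1)}$ layers. The saving comes from a bounded number of short layers near the output, and logarithmic depth can be reached by bisection.

## 1 Introduction

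A residual network can be read as an explicit Euler scheme with one layer per time step [6]. Its training is then a discretized optimal control problem. Hintermüller, Hinze and Korolev [7] study the problem

$$
\inf_{\theta=(W,b)}\ l(\boldsymbol x(T))+\frac\lambda2\int_0^T\big(\|\theta\|^2+\|\dot\theta\|^2\big)\,dt
\quad\text{subject to}\quad \dot x^i=\boldsymbol\sigma(Wx^i+b),\tag{1}
$$

where $l$ is a loss and $i$ runs over the training samples. They take its value $V^\star$ as the goal for a network of finite depth, and insert layers according to a dual-weighted residual indicator. In their Peaks experiment, with $T=5$, this lowers the validation loss by about 10 to 13 percent relative to a uniform grid. Under strong regularization the adapted grids are themselves close to uniform.

This raises a question that does not depend on the indicator. *If the weights are optimal on every grid, how many layers can an adapted grid save, and where must they be placed?* The horizon is a free design parameter, and we answer the question as $T\to\infty$.

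Let $V(\mathcal T)$ be the optimal objective on a grid $\mathcal T$ with nodes $t_k$ and steps $h_k$. Our main result is the formula

$$
\frac{V(\mathcal T)}{V^\star}=Q(\mathcal T)+o(1),\qquad
Q(\mathcal T):=\min_k\frac{\big(q+(q-2)\gamma_k\big)^2}{1+(q^2-1)s_k},\tag{2}
$$

where

$$
s_k:=\frac{t_{k-1}}T,\qquad \gamma_k:=\frac{\log\max\{1,h_k\}}{\log T},
$$

and $q\ge3$ is a polynomial degree determined by the data. The formula holds for locally quasi-uniform grids with steps $o(T/\log T)$ and $Q\le7/6$. The lower bound $\min\{Q,7/6\}-o(1)$ holds for all grids. We also determine the best value at a given depth. Together, these results show that the depth required for a small relative goal error is logarithmic in $T$ on adapted grids and almost linear in $T$ on uniform grids.

The mechanism is as follows. On a long horizon the regularizer keeps the weights so small that $\tanh$ acts almost linearly. Before layers of length $h$ near the output can produce a polynomial of degree $q$, the network has to stretch the data by about $T^{1/2}h^{1/2-1/q}$. This stretching accounts for nearly all of the objective. The lengths of a few layers therefore determine the cost of all the others.

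The closest works on depth adaptation are [7] and [10], which derive a posteriori error representations. Step sizes are learned in [1, 2], and adaptive time stepping is applied to neural ODEs in [5]. Convergence of training problems at a fixed horizon is studied in [13]. Long horizons are treated in [4], where scaling gives a cross-entropy error $O(T^{-\alpha})$, $\alpha<1$, for ReLU. That argument uses homogeneity and does not cover (1) with $\tanh$. Nonuniform steps are motivated by a separation of time scales for leaky residual networks in [9], and classically for singularly perturbed equations [12]. We are not aware of an earlier result that separates adapted from uniform grids for the optimal value of a neural ODE training problem.

Two ideas in the proofs are borrowed. A large dilation spread over many residual layers costs its squared logarithm, as shown by Boix-Adserà [3] using singular value inequalities. Monomials can be extracted from a smooth activation by cancelling Taylor coefficients, which is standard in approximation theory [11].

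Section 2 fixes the setting, and Section 3 expands a network about its linear part. Lower bounds are proved in Section 4 and matching networks are built in Section 5. Section 6 contains the main results, and Section 7 draws consequences for layer insertion. Two auxiliary facts are proved in the appendices.

## 2 Neural ODEs and their discretization

Let $\boldsymbol\sigma$ be the componentwise hyperbolic tangent. The initial states are $x^i=W_{\rm in}x_0^i\in\mathbb R^d$, where $x_0^i\in\mathbb R^{d_{\rm in}}$, and the labels are $y^i\in\{-1,1\}$, $i=1,\dots,m$. As in the analysis of [7], the maps $W_{\rm in}$ and $W_{\rm out}=c^\top$ are fixed. For terminal states $z^1,\dots,z^m$, the loss is the binary cross-entropy

$$
l=\frac1m\sum_{i=1}^m\log\big(1+\exp(-y^i(c,z^i))\big).
$$

If $l\to0$, then all margins $y^i(c,z^i)$ tend to $+\infty$.

Consider a grid $\mathcal T=\{0=t_0<\dots<t_K=T\}$ with $h_k=t_k-t_{k-1}$. We use the fully discrete scheme of [7]. The control $\theta=(W,b)$ is continuous and piecewise linear on $\mathcal T$, and

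$$
x_k=x_{k-1}+h_k\,\boldsymbol\sigma\big(W(t_{k-1/2})x_{k-1}+b(t_{k-1/2})\big),\tag{3}
$$

where $t_{k-1/2}$ is the midpoint of the $k$-th step. Put $E:=\|\theta\|_{H^1(0,T)}^2$, with the Frobenius norm on $(W,b)$. Then $V(\mathcal T)$ is the minimum of $l+\frac\lambda2E$. It is attained by coercivity.

A function $f$ *separates* the data if $y^if(x^i)>0$ for all $i$. Throughout, we assume that

- $\lambda>0$, $c\ne0$ and $d>d_{\rm in}$;
- the points $x^i$ are distinct, and no affine function separates the data.

The *ridge degree* $q$ is the least odd integer such that the data are separated by a function

$$
g(x)+\pi(\xi(x)),\qquad g,\xi\ \text{affine},\quad \pi\ \text{an odd polynomial of degree at most } q.\tag{4}
$$

Our assumption gives $q\ge3$. We also have $q\le2m-1$: choose $\xi$ positive and injective on the data, and interpolate $y^i/\xi(x^i)$ by a polynomial in $\xi^2$.

**Remark 1.** The XOR data $(\pm1,\pm1)$ with labels $x_1x_2$ have $q=3$, as is seen from $\xi=x_1+x_2+3$ and the function $\xi^3-27\xi+53$. For $p\ge2$, the collinear points $\pm1,\dots,\pm p$ with alternating labels have $q=2p-1$. Thus every odd $q\ge3$ occurs.

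We close this section with notation. The data, $c$ and $\lambda$ are fixed. Asymptotic statements refer to an arbitrary sequence $T\to\infty$, along which the grids may vary, and constants $C$ do not depend on $T$. Grids are *locally quasi-uniform* if the ratios of neighboring steps are bounded independently of $T$. For real $K>0$ and $\nu\ge0$, set

$$
v_T:=\frac{\lambda\log^2T}{8T},\qquad \Lambda_K(\nu):=K\big(T^{\nu/K}-1\big).
$$

The function $\Lambda_K(\nu)$ is increasing and convex in $\nu$, and nonincreasing in $K$. For $\vartheta\ge1$, it satisfies

$$
\nu\log T\le\Lambda_K(\nu)\le\nu T^{\nu/K}\log T,\qquad
\vartheta\Lambda_K(\nu)\le\Lambda_K(\vartheta\nu)=\vartheta\Lambda_{K/\vartheta}(\nu).\tag{5}
$$

## 3 Expansion about the linear network

In this section, we compare (3) with the network obtained by replacing $\boldsymbol\sigma$ with the identity. We use homogeneous coordinates,

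$$
X=\begin{pmatrix}x\\1\end{pmatrix},\qquad M(t)=\begin{pmatrix}W(t)&b(t)\\0&0\end{pmatrix},\qquad M_k=M(t_{k-1/2}),
$$

so that (3) reads $X_k=X_{k-1}+h_k\boldsymbol\sigma(M_kX_{k-1})$. Directions in $\mathbb R^d$, such as $c$, are extended by a zero. We write $X^i=(x^i,1)$ and fix $r\ge\max_i\|X^i\|$.

With $\|\cdot\|_2$ denoting the spectral norm, define

$$
\Phi_{k,j}=(I+h_kM_k)\cdots(I+h_{j+1}M_{j+1}),\qquad G_k=\prod_{j\le k}\big(1+h_j\|M_j\|_2\big),
$$

$$
a_k=\|M_k\|_F,\qquad L_k=\sum_{j\le k}h_ja_j,\qquad \Sigma=\sum_kh_ka_k^3.
$$

We abbreviate $\Phi_k=\Phi_{k,0}$, $G=G_K$ and $L=L_K$. Note that $\|\Phi_{k,j}\|_2\le G_k/G_j\le\exp(L_k-L_j)$.

Since $M_k$ is the mean of $M$ on the $k$-th step, we have $\sum_kh_ka_k^2\le E$. For $T\ge1$, we also have $\|\theta\|_\infty^2\le T^{-1}\|\theta\|_{L^2}^2+2\|\theta\|_{L^2}\|\dot\theta\|_{L^2}\le2E$. Consequently,

$$
L\le\sqrt{TE},\qquad a_k^2\le2E\,T^{-\gamma_k},\qquad \Sigma\le\sqrt2\,E^{3/2}\,T^{-\min_k\gamma_k/2}.\tag{6}
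$$

Let $\mathcal N(z)=\boldsymbol\sigma(z)-z$. From $|\tanh'z-1|=\tanh^2z\le z^2$, we obtain

$$
\|\mathcal N(z)\|\le\|z\|^3,\qquad \|\mathcal N(z)-\mathcal N(z')\|\le\max\{\|z\|,\|z'\|\}^2\,\|z-z'\|.\tag{7}
$$

**Proposition 1.** *Suppose that $\|X_0\|\le r$, and define*

$$
\mathcal E(X):=\sum_kh_k\Phi_{K,k}\,\mathcal N(M_k\Phi_{k-1}X).
$$

*Then*

$$
\|X_k-\Phi_kX_0\|\le r^3G_k^3\Sigma,\tag{8}
$$

$$
\|X_K-\Phi_KX_0-\mathcal E(X_0)\|\le r^5G^5\Sigma^2.\tag{9}
$$

**Proof:** Since $\|\boldsymbol\sigma(z)\|\le\|z\|$, both $X_k$ and $\Phi_kX_0$ have norm at most $rG_k$. Variation of constants gives

$$
X_k=\Phi_kX_0+\sum_{j\le k}h_j\Phi_{k,j}\,\mathcal N(M_jX_{j-1}).
$$

By (7), the $j$-th summand has norm at most $h_j(G_k/G_j)(ra_jG_{j-1})^3\le r^3G_k^3h_ja_j^3$. This proves (8).

Now take $k=K$ and replace $X_{j-1}$ by $\Phi_{j-1}X_0$. By (7) and (8), the $j$-th summand changes by at most

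$$
h_j\frac G{G_j}(ra_jG_{j-1})^2\,a_j\,r^3G_{j-1}^3\Sigma\le r^5G^5\Sigma\,h_ja_j^3.
$$

Summation over $j$ proves (9). $\square$

## 4 Lower bounds for the objective

Our first bound involves only the number of layers and the shortest step.

**Proposition 2.** *Suppose that $K\to\infty$ and that $\mathcal T$ has at most $K$ steps. Put $\gamma=\min_k\gamma_k$. Then*

$$
V(\mathcal T)\ge\frac\lambda{2T}\,\Lambda_K\Big(\frac12+\frac\gamma6-o(1)\Big)^2.
$$

**Proof:** Consider a minimizer. Since $\gamma\le1$, we may assume $V(\mathcal T)\le\frac\lambda{2T}\Lambda_K(1)^2$. By (5), we then have $E\le T^{-1+o(1)}$ and $l\to0$, so all margins tend to infinity.

The function $x\mapsto(c,\Phi_KX)$ is affine and hence has a nonpositive margin at some data point. By (8), it follows that $G^3\Sigma\to\infty$, and (6) yields

$$
G\ge T^{1/2+\gamma/6-o(1)}.\tag{10}
$$

The inequality of arithmetic and geometric means gives $G\le(1+L/K)^K\le(1+\sqrt{TE}/K)^K$. We solve for $E$ and use $V(\mathcal T)\ge\frac\lambda2E$. $\square$

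The next bound also takes the positions of the layers and the ridge degree into account.

**Proposition 3.** *Every sequence of grids satisfies*

$$
V(\mathcal T)\ge v_T\big(\min\{Q(\mathcal T),7/6\}-o(1)\big).
$$

**Proof:** Consider a minimizer. We may assume $V(\mathcal T)\le\frac76v_T$. Then $l\to0$ and $TE\le\frac7{24}\log^2T$. By (6),

$$
L\le0.541\log T,\qquad G\le T^{0.541},\qquad \Sigma\le T^{-3/2+o(1)}.\tag{11}
$$

In particular, the right-hand side of (9) tends to zero.

*Step 1: reduction to one direction.* The argument for (10) gives $L\ge(\frac12-o(1))\log T$. Hence there is a first index $j$ with $L_j\ge0.47\log T$. Let $v$ be a unit right singular vector of $\Phi_j$ for its largest singular value.

Denote the two largest singular values of a matrix by $\mathrm{sv}_1$ and $\mathrm{sv}_2$. Their product is submultiplicative, and $\mathrm{sv}_n(I+A)\le1+\mathrm{sv}_n(A)$ for $n=1,2$; see [8, Section 3.3]. Since $\mathrm{sv}_1(M_k)+\mathrm{sv}_2(M_k)\le\sqrt2\,a_k$, we get

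$$
\mathrm{sv}_2(\Phi_j)^2\le\prod_{k\le j}\big(1+h_k\mathrm{sv}_1(M_k)\big)\big(1+h_k\mathrm{sv}_2(M_k)\big)\le\exp(\sqrt2\,L_j).
$$

Let $\eta\perp v$ be a unit vector. For $k<j$, we have $G_k\|\Phi_k\eta\|\le\exp(2L_k)\le T^{0.94}$. For $k\ge j$, we write $\Phi_k=\Phi_{k,j}\Phi_j$ and obtain

$$
G_k\|\Phi_k\eta\|\le\exp\big(2L-(1-2^{-1/2})L_j\big)\le T^{1.082-0.29\cdot0.47}\le T^{0.95}.
$$

Define the affine function $\xi(x)=(v,X)$ and put $\xi_i=\xi(x^i)$. The vector $X^i-\xi_iv$ is orthogonal to $v$ and has norm at most $r$. Therefore, (7) and (11) give

$$
\begin{aligned}
\|\mathcal E(X^i)-\mathcal E(\xi_iv)\|
&\le\sum_kh_k\frac G{G_k}(ra_kG_{k-1})^2a_k\,\|\Phi_{k-1}(X^i-\xi_iv)\|\\
&\le r^3\,G\,\Sigma\,T^{0.95}\le T^{-0.009+o(1)}.
\end{aligned}
$$

*Step 2: truncation below degree $q$.* The function $\tanh$ is odd and its $q$-th derivative is bounded. Hence, for all real $z$, the vector $\mathcal N(z)$ differs from its odd Taylor polynomial of degree at most $q-2$ by at most $C\|z\|^q$. Combining this with (9) and Step 1, we find an affine function $g$ and an odd polynomial $\pi$ of degree at most $q-2$ such that, for all $i$,

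$$
\big|(c,X_K^i)-g(x^i)-\pi(\xi_i)\big|\le CS+o(1),\qquad S:=\sum_kh_k\frac G{G_k}(a_kG_{k-1})^q.
$$

By the minimality of $q$, the function $g+\pi\circ\xi$ has a nonpositive margin at some data point. The margins of the network tend to infinity, so $S\ge1$ for large $T$.

*Step 3: selection of a layer.* From $\sum_kh_ka_k^2\le E$, we get

$$
1\le S\le E\,\max_k\ a_k^{q-2}\,G\,G_{k-1}^{q-1}.
$$

Let $k$ attain the maximum. We have $E\le T^{-1+o(1)}$ and, by (6), $a_k\le T^{-(1+\gamma_k)/2+o(1)}$. Taking logarithms yields

$$
L+(q-1)L_{k-1}\ge\tfrac12\big(q+(q-2)\gamma_k-o(1)\big)\log T.
$$

The left-hand side equals $q\sum_{n<k}h_na_n+\sum_{n\ge k}h_na_n$. By the Cauchy–Schwarz inequality, it is at most $\sqrt{TE}\,\sqrt{1+(q^2-1)s_k}$. Thus $TE\ge\frac14(Q(\mathcal T)-o(1))\log^2T$, which proves the claim. $\square$

## 5 Construction of near-optimal networks

In this section, we build networks that match both lower bounds. Put

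$$
p=\frac{q+1}2,\qquad N=p(p+1).
$$

A *hat of scale $h$* is determined by three grid nodes, not necessarily consecutive, whose two gaps have lengths in $[h,C_0h]$. Here $C_0$ is independent of $T$. The hat equals one at the middle node, is linear on each gap, and vanishes at and beyond the outer nodes.

For $h\ge1$, a hat $\phi$ of scale $h$ satisfies

$$
\|\phi\|_{H^1}^2\le Ch,\qquad 2^{1-j}\le\frac1h\sum_kh_k\,\phi(t_{k-1/2})^j\le2C_0\quad(j\ge1).\tag{12}
$$

The lower bound follows from Jensen's inequality, because the midpoint rule integrates $\phi$ exactly.

**Proposition 4.** *Suppose that all steps of $\mathcal T$ are at most $H=o(T)$. Let $h\ge\log^3T$ satisfy $h=T^{\gamma+o(1)}$ with $0\le\gamma\le\frac12$. Suppose that $\mathcal T$ carries hats $\phi_1,\dots,\phi_N$ of scale $h$ with adjacent, non-overlapping supports located at $(s+o(1))T$, where $0<s\le1$. Let $\nu_1>0$ and $\nu_2\ge0$ be constants such that*

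$$
q\nu_1+\nu_2=\tfrac12\big(q+(q-2)\gamma\big),\qquad \nu_1+\nu_2\le0.55,\tag{13}
$$

*and such that $\nu_2=0$ if and only if $s=1$. Then*

$$
V(\mathcal T)\le\frac{\lambda+o(1)}{2T}\Big[s\,\Lambda_{T/H}\Big(\frac{\nu_1}s+o(1)\Big)^2+(1-s)\,\Lambda_{T/H}\Big(\frac{\nu_2}{1-s}+o(1)\Big)^2\Big],\tag{14}
$$

*where the second summand is omitted if $s=1$.*

**Proof:** Fix a separating function (4). Write $\pi(z)=\sum_j\pi_jz^j$, where $j$ runs over $1,3,\dots,q$, and put $\xi_i=\xi(x^i)$. Let $\omega=c/\|c\|$, and choose a unit vector $u\in\mathbb R^d$ orthogonal to $\omega$. Define

$$
\mu=\log^2T,\quad P=T^{\nu_2},\quad \zeta=\Big(\frac\mu{Ph}\Big)^{1/q},\quad R=\zeta\sqrt{Th},\quad \delta=\max\Big\{\sqrt{H/T},\frac1{\log T}\Big\}.
$$

Then $\zeta\to0$, $\delta\to0$ and $H=o(\delta T)$. By (13), we have $R=T^{\nu_1+o(1)}$.

The control is the sum of four pieces with non-overlapping supports. We first describe their effect on the linear states $\Phi_kX^i$.

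*Stage 1: change of coordinates.* Since $d>d_{\rm in}$, there is a vector $\omega_0\ne0$ orthogonal to all $x^i$. The function $\xi$ is not constant on the data, since otherwise an affine function would separate them. Hence $\nabla\xi$ and $\omega_0$ are linearly independent. For a suitable $\tau\neq0$, there is therefore an affine map $B$ of determinant one with

$$
(u,B(x))=\xi(x),\qquad (\omega,B(x))=\tau(\omega_0,x).
$$

We follow $B$ by the shear

$$
x\mapsto x+P^{-1}g\big(B^{-1}(x-(\omega,x)\omega)\big)\,\omega.
$$

The composition sends $x^i$ to a point with $u$-coordinate $\xi_i$ and $\omega$-coordinate $g(x^i)/P$.

The group $SL_d(\mathbb R)$ is generated by elementary shears. In homogeneous coordinates, our composition is thus a product of a fixed number of bounded matrices $I+Z$, where $Z^2=0$ and the last row of $Z$ vanishes. We give each factor its own hat $\phi$, of scale comparable to $\delta T$, inside $[0,\delta T]$. On its support we set $M=\phi Z/\int\phi\,dt$. Since $Z^2=0$, the product of the matrices $I+h_kM_k$ over this support is exactly $I+Z$.

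This stage contributes $O(\log T/T)$ to $E$ and a bounded factor to $G$, and it has $a_k=O(\log T/T)$.

*Stage 2: stretching.* Between Stage 1 and the hats $\phi_n$ lies an interval of length $(s+o(1))T$. Let $\chi$ be a trapezoidal function supported on it, with height one, corners at grid nodes, and ramps of length between $\delta T$ and $2\delta T$. Put

$$
f(w)=\prod_k\big(1+h_k\chi(t_{k-1/2})w\big),
$$

and determine $w_R,w_\mu>0$ from $f(w_R)=R$ and $f(w_\mu)=\mu$. We set

$$
M=\chi\,\big(w_Ruu^\top+w_\mu\omega\omega^\top\big).
$$

After this stage, the $u$-coordinate is $R\xi_i$ and the $\omega$-coordinate is $\mu g(x^i)/P$.

Concavity of $\log f$ gives $w_\mu/w_R\le\log\mu/\log R\to0$. Concavity also gives $\log(1+h_kw)\ge(h_k/H)\log(1+Hw)$. Summing over the steps on which $\chi=1$, we obtain

$$
\log R\ge(s-o(1))\frac TH\log(1+Hw_R),\qquad\text{that is,}\qquad Tw_R\le\Lambda_{T/H}\Big(\frac{\nu_1}s+o(1)\Big).
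$$

This stage contributes at most $(s+o(1))Tw_R^2$ to $E$, and the factor $R$ to $G$.

*Stage 3: nonlinear layers.* Let $\psi(z)=(\omega,\boldsymbol\sigma(z\omega))$. This function is odd. For odd $j$, its Taylor coefficient $\psi_j$ is that of $\tanh$ multiplied by the sum of the $(j+1)$-th powers of the entries of $\omega$. Both factors are nonzero.

Put $A_{jn}=h^{-1}\sum_kh_k\phi_n(t_{k-1/2})^j$. By (12) and Appendix A, there are bounded numbers $\alpha_1,\dots,\alpha_N$ with

$$
\sum_{n=1}^NA_{jn}\alpha_n^j=\zeta^{q-j}\,\frac{\pi_j}{\psi_j},\qquad j=1,3,\dots,q.\tag{15}
$$

With $\alpha(t)=\sum_n\alpha_n\phi_n(t)$, we set

$$
M=(Th)^{-1/2}\,\alpha\,\omega u^\top.
$$

The $u$-coordinate of the linear state does not change in this stage. Hence its layers satisfy

$$
M_k\Phi_{k-1}X^i=\zeta\,\alpha(t_{k-1/2})\,\xi_i\,\omega.\tag{16}
$$

This stage contributes $O(1/T)$ to $E$ and a bounded factor to $G$.

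*Stage 4: amplification.* If $s=1$, the control vanishes after Stage 3. Otherwise, we use the remaining interval as in Stage 2, with $M=\chi w_P\,\omega\omega^\top$, to multiply the $\omega$-coordinate by $P$. The same argument gives $Tw_P\le\Lambda_{T/H}(\nu_2/(1-s)+o(1))$. This stage contributes at most $(1-s+o(1))Tw_P^2$ to $E$, and the factor $P$ to $G$.

*The regularizer.* By (5), the contributions of Stages 1 and 3 are of lower order. Thus $\frac\lambda2E$ is bounded by the right-hand side of (14). Moreover,

$$
G\le CRP\le T^{0.55+o(1)},\qquad E\le T^{-1+o(1)},\qquad \Sigma\le T^{-3/2+o(1)},
$$

and $a_k\le T^{-1+o(1)}$ outside Stage 3.

*The loss.* We apply (9), whose right-hand side is at most $T^{-0.25+o(1)}$. The layers outside Stage 3 contribute at most $r^3G^3T^{-2+o(1)}\le T^{-0.35+o(1)}$ to $\mathcal E(X^i)$. For a layer $k$ in Stage 3, we have

$$
\omega^\top\Phi_{K,k}=P(\omega+\beta_ku)^\top,\qquad |\beta_k|\le C\sqrt{h/T}.
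$$

Since $\|M_k\Phi_{k-1}X^i\|=a_kR|\xi_i|$, the terms containing $\beta_k$ contribute at most

$$
C\sqrt{h/T}\,PR^3\Sigma\le T^{-0.25+1.65-1.5+o(1)}=o(1)
$$

to $(\omega,\mathcal E(X^i))$. We add the linear part and the remaining terms, and use (16) to get

$$
(\omega,X_K^i)=\mu g(x^i)+P\sum_kh_k\,\psi\big(\zeta\,\alpha(t_{k-1/2})\,\xi_i\big)+o(1).
$$

Taylor expansion of $\psi$, together with (15) and $Ph\zeta^q=\mu$, shows that the middle term equals

$$
\sum_jPh\,\zeta^j\psi_j\xi_i^j\sum_nA_{jn}\alpha_n^j+O(Ph\zeta^{q+2})=\mu\big(\pi(\xi_i)+O(\zeta^2)\big).
$$

Therefore $(\omega,X_K^i)=\mu\big(g(x^i)+\pi(\xi_i)+o(1)\big)$. All margins exceed a fixed positive multiple of $\log^2T$. Hence $l=o(1/T)$, and (14) follows. $\square$

## 6 The value of a grid and the required depth

We now combine the two sides, beginning with formula (2).

**Proposition 5 (Value of a grid).** *We have $V^\star=(1+o(1))v_T$. Furthermore:*

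1. *Every sequence of grids satisfies $V(\mathcal T)/V^\star\ge\min\{Q(\mathcal T),7/6\}-o(1)$.*
2. *Suppose that the grids are locally quasi-uniform, that $\max_kh_k=o(T/\log T)$, and that $Q(\mathcal T)\le7/6$. Then $V(\mathcal T)/V^\star=Q(\mathcal T)+o(1)$.*

**Proof:** We first prove both claims with $v_T$ in place of $V^\star$. The lower bounds are Proposition 3.

For the upper bound, let $k$ attain the minimum in (2). It suffices to consider subsequences on which $s_k\to s$ and $\gamma_k\to\gamma$. Put

$$
D=\tfrac12\big(q+(q-2)\gamma\big),\qquad Y=1+(q^2-1)s,
$$

so that $Q(\mathcal T)\to4D^2/Y\le7/6$. This forces $s>0$ and $(1+\gamma/3)^2\le7/6$, whence $\gamma\le1/4$.

Let $h=\max\{h_k,\log^3T\}$. Starting with the $k$-th step and moving to the left, we collect the steps into groups, closing each group as soon as its length reaches $h$. Let $C_1\ge1$ bound the ratios of neighboring steps, let $d_n$ be the length of the $n$-th group, and put $d_0=h$. The step that closes group $n$ has length at most $C_1d_{n-1}$, and the other steps of that group have total length below $h$. Thus

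$$
h\le d_n\le(1+C_1)d_{n-1}.
$$

The first $2N$ groups have total length $O(h)=o(T)$. They therefore fit into the horizon and carry $N$ hats of scale $h$.

Choose

$$
\nu_1=\frac{qsD}Y,\qquad \nu_2=\frac{(1-s)D}Y.
$$

Then $q\nu_1+\nu_2=D$ and $\nu_1^2/s+\nu_2^2/(1-s)=D^2/Y$, where the second summand is omitted if $s=1$. The Cauchy–Schwarz inequality gives $\nu_1+\nu_2\le D/\sqrt Y\le0.541$. So Proposition 4 applies with $H=\max_kh_k$. Since $H=o(T/\log T)$, (5) gives $\Lambda_{T/H}(\nu)=(\nu+o(1))\log T$ for bounded $\nu$. Hence

$$
V(\mathcal T)\le\frac{\lambda\log^2T}{2T}\Big(\frac{D^2}Y+o(1)\Big)=v_T\big(Q(\mathcal T)+o(1)\big).
$$

It remains to identify $V^\star$. By Appendix B, for each $T$ there is a uniform grid with step at most one whose value differs from $V^\star$ by at most $T^{-2}$. These grids have $Q\to1$, so $V^\star=(1+o(1))v_T$. $\square$

Next, let $V_K^{\rm ad}$ be the infimum of $V(\mathcal T)$ over all grids with at most $K$ steps, and let $V_K^{\rm un}$ be the value of the uniform grid with $K$ steps.

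**Proposition 6 (Best value at a given depth).** *Suppose that $K\to\infty$, at any rate relative to $T$. Then*

$$
V_K^{\rm ad}=\frac{\lambda K^2}{2T}\Big(T^{\frac{1+o(1)}{2K}}-1\Big)^2.\tag{17}
$$

*If moreover $K=T^{o(1)}$, then $V_K^{\rm un}/V_K^{\rm ad}\ge T^{(1-o(1))/(3K)}$. In particular, this ratio tends to infinity if $K=o(\log T)$.*

**Proof:** The lower bound in (17) follows from Proposition 2.

For the upper bound, put $h=\log^3T$. Divide $[0,T-2Nh]$ into $K-2N$ equal steps, and append $2N$ steps of length $h$. We apply Proposition 4 with $s=1$, $\gamma=0$, $\nu_1=\frac12$ and $H=\max\{T/(K-2N),h\}$. If $H=h$, then $\Lambda_{T/H}(\frac12+o(1))=(\frac12+o(1))\log T$. Otherwise, $T/H=(1-o(1))K$. In both cases, (5) turns (14) into

$$
V(\mathcal T)\le\frac\lambda{2T}\Lambda_K\big(\tfrac12+o(1)\big)^2.
$$

If $K=T^{o(1)}$, the uniform grid has $\gamma=1-o(1)$. Proposition 2 then gives $V_K^{\rm un}\ge\frac\lambda{2T}\Lambda_K(\frac23-o(1))^2$. The last claim follows from $\Lambda_K(\nu')/\Lambda_K(\nu)\ge T^{(\nu'-\nu)/K}$ for $\nu'\ge\nu>0$. $\square$

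For a fixed $\varepsilon>0$, consider the requirement

$$
|V(\mathcal T)-V^\star|\le\varepsilon V^\star.\tag{18}
$$

Let $K_\varepsilon^{\rm ad}$ be the least number of steps of a grid satisfying (18). Let $K_\varepsilon^{\rm bis}$ be the same minimum over grids obtained from $\{0,T\}$ by successive bisections, and $K_\varepsilon^{\rm un}$ the minimum over uniform grids.

**Proposition 7 (Exponential gap).** *Let $\kappa_\varepsilon>0$ be the unique solution of $2\kappa\big(e^{1/(2\kappa)}-1\big)=\sqrt{1+\varepsilon}$. Then*

$$
K_\varepsilon^{\rm ad}=(\kappa_\varepsilon+o(1))\log T,\qquad
K_\varepsilon^{\rm bis}\le\Big(2\kappa_\varepsilon+\frac1{\log2}+o(1)\Big)\log T.
$$

*If $\varepsilon<1/6$, then*

$$
K_\varepsilon^{\rm un}=T^{1-\gamma_\varepsilon+o(1)},\qquad \gamma_\varepsilon=\frac q{q-2}\big(\sqrt{1+\varepsilon}-1\big).
$$

**Proof:** Since $Q\ge1$, Proposition 5 shows that, for large $T$, condition (18) is equivalent to $V(\mathcal T)\le(1+\varepsilon)V^\star$.

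For $K=\lfloor\kappa\log T\rfloor$, formula (17) gives

$$
\frac{V_K^{\rm ad}}{V^\star}\longrightarrow F(\kappa):=4\kappa^2\big(e^{1/(2\kappa)}-1\big)^2.
$$

The function $F$ decreases strictly from $\infty$ to $1$, and $V_K^{\rm ad}$ is nonincreasing in $K$. This proves the first claim.

For the second claim, fix $\kappa>\kappa_\varepsilon$ and a power of two $N'\ge2N$. Bisect uniformly until the number of steps $K_1$ lies in $[\kappa\log T,2\kappa\log T)$. Then bisect the last step repeatedly until its length lies in $[N'\log^3T,2N'\log^3T)$, and split it into $N'$ equal parts. The resulting grid has at most $2\kappa\log T+\log_2T+N'$ steps. Proposition 4, with $H=T/K_1$, $s=1$ and $\gamma=0$, gives $V(\mathcal T)/V^\star\le F(\kappa)+o(1)$. Since $F(\kappa)<1+\varepsilon$, it remains to let $\kappa\downarrow\kappa_\varepsilon$.

Finally, consider a uniform grid with $K$ steps, and let $\gamma$ be the common value of the $\gamma_k$. Then

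$$
Q(\mathcal T)=\frac{(q+(q-2)\gamma)^2}{1+(q^2-1)(1-1/K)}\ge\Big(1+\frac{q-2}q\gamma\Big)^2,
$$

with asymptotic equality if $K\to\infty$. The right-hand side equals $1+\varepsilon<7/6$ at $\gamma=\gamma_\varepsilon$. Fix $0<\eta<\gamma_\varepsilon$. For large $T$, the first part of Proposition 5 excludes every $K\le T^{1-\gamma_\varepsilon-\eta}$. The second part shows that $K=\lceil T^{1-\gamma_\varepsilon+\eta}\rceil$ satisfies (18). Letting $\eta\downarrow0$ completes the proof. $\square$

**Remark 2.** The constant $\kappa_\varepsilon$ is independent of the data, the width and $\lambda$, and $\kappa_\varepsilon\sim1/(2\varepsilon)$ as $\varepsilon\to0$. For XOR and $\varepsilon=0.1$, we have $\kappa_\varepsilon\approx5.3$ and $1-\gamma_\varepsilon\approx0.854$.

## 7 Consequences for layerwise adaptivity

Formula (2) also describes the effect of refining a given grid. In this section, $\mathcal T$ satisfies the hypotheses of the second part of Proposition 5.

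**Remark 3 (Early layers do not help).** Insert any number of nodes into $[0,5T/6]$, and call the result $\mathcal T'$. Every new step has $s_k\le5/6$, so its quotient in (2) is at least

$$
\Big(\frac56+\frac1{6q^2}\Big)^{-1}\ge\frac{27}{23}>\frac76.
$$

Hence $Q(\mathcal T')\ge Q(\mathcal T)$, and Proposition 5 gives $V(\mathcal T')\ge V(\mathcal T)-o(V^\star)$. In contrast, insert only the $2N$ nodes $T-n\log^3T$, $n=1,\dots,2N$. By Proposition 4, the value then drops to $(1+o(1))V^\star$.

**Remark 4 (Reference values from uniform bisection).** In [7], the goal error is measured against a reference value obtained by bisecting the final grid uniformly twice. A fixed number of uniform bisections preserves the hypotheses of Proposition 5 and changes $Q$ by $o(1)$. If $Q(\mathcal T)$ stays bounded away from one, the reference grid $\mathcal T''$ therefore satisfies

$$
\frac{|V(\mathcal T)-V(\mathcal T'')|}{|V(\mathcal T)-V^\star|}\longrightarrow0.
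$$

On long horizons, such a reference detects a vanishing fraction of the true error. This is an asymptotic statement, and it implies nothing about the short horizon on which this reference is used in [7].

## 8 Conclusion and outlook

On long horizons, the choice of grid changes the depth needed to meet the continuous training objective from a power of $T$ to a multiple of $\log T$. We have determined both the exponent and the multiple. Near the optimum, the value of a grid is governed by the length and position of its best-placed layers, through formula (2).

Three questions remain open. (i) Our results concern global minimizers. They show that efficient grids can be reached by bisection, but not that dual-weighted residual marking finds them. (ii) The threshold $7/6$ comes from the reduction to one direction in Proposition 3 and has not been optimized. Further from the optimum, stretching several directions may be cheaper, and we do not know the exact law there. (iii) We have treated binary classification with fixed input and output maps. For several classes, or for trainable and penalized maps, the constants may change.

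## Appendix A. Solvability of the moment system

We prove the fact used in (15). *Let $\mathcal A$ be a compact set of arrays $(A_{jn})$ with positive entries, where $j=1,3,\dots,q$ and $n=1,\dots,N$. For $A\in\mathcal A$ and $\beta$ in a bounded subset of $\mathbb R^p$, the system*

$$
\sum_nA_{jn}\alpha_n^j=\beta_j,\qquad j=1,3,\dots,q,
$$

*has a solution $\alpha$ that is bounded independently of $A$ and $\beta$.*

Fix $A$, and split the unknowns into $p$ blocks of size $p+1$. On each block, the left-hand side defines an odd continuous map from the sphere $S^p$ to $\mathbb R^p$. By the Borsuk–Ulam theorem, this map has a zero. Let $\bar\alpha$ be the concatenation of these zeros, and choose in block $b$ an index $n_b$ with $\bar\alpha_{n_b}\ne0$.

Multiplying each block $b$ by an arbitrary number $z_b$ gives a solution for $\beta=0$. At this solution, the columns $n_1,\dots,n_p$ of the Jacobian have determinant

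$$
\det\big(jA_{jn_b}\bar\alpha_{n_b}^{\,j-1}z_b^{\,j-1}\big)_{j,b}.
$$

Its Leibniz expansion consists of distinct monomials in $z_1,\dots,z_p$ with nonzero coefficients. Hence it is nonzero for some choice of the $z_b$. The implicit function theorem now provides bounded solutions for all arrays near $A$ and all small $\beta$.

By compactness, there is $\eta>0$ such that uniformly bounded solutions exist for all $A\in\mathcal A$ and $\|\beta\|\le\eta$. For general $\beta$, put $z=\max\{1,\|\beta\|/\eta\}$, solve the system with right-hand side $(z^{-j}\beta_j)_j$, and multiply the solution by $z$.

## Appendix B. The limit of fine grids

We verify that $V_K^{\rm un}\to V^\star$ as $K\to\infty$ with $T$ fixed. The argument is the usual one; compare [13].

If discrete controls converge uniformly to $\theta\in H^1(0,T)$, then the discrete Grönwall inequality shows that the terminal states of (3) converge to those of the neural ODE with control $\theta$. The nodal interpolants of any $\theta\in H^1(0,T)$ converge to it in $H^1$, and hence uniformly. Therefore $\limsup_KV_K^{\rm un}\le V^\star$.

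Conversely, comparison with $\theta=0$ shows that the discrete minimizers are bounded in $H^1$. Every subsequence of them thus has a further subsequence that converges weakly in $H^1$ and uniformly. Along it the loss converges, and the regularizer is weakly lower semicontinuous. Therefore $\liminf_KV_K^{\rm un}\ge V^\star$.
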